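# Counting the Q-matrices among the sign changes of a row sufficient matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign change of a real square matrix $M$ is a matrix $SMS$, where $S$ is diagonal and $S^2=I$. Adler, Cottle and Verma showed that $M$ is row sufficient exactly when all its sign changes are semimonotone $\mathbf{Q_0}$-matrices. We ask for how many $S$ such a sign change is a $\mathbf Q$-matrix. The answer is the number of principal submatrices of even nullity (the empty one included) minus the number of odd nullity. We prove this formula on the larger class $\mathbf{NF}$ of $\mathbf{P_0}$-matrices none of whose principal pivotal transforms has a nonzero nilpotent principal submatrix of order 2. This is the largest complete and full subclass of $\mathbf{P_0}$ on which the formula holds. For $M\in\mathbf{NF}$, the count is unchanged by transposition, and it is zero if and only if $SM\in\mathbf{P_0}$ for some $S\ne I$. Counting semipositive sign changes instead leads to a new characterization of row sufficiency.

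*AMS classification:* 90C33, 15A39, 05B35

*Keywords:* Linear complementarity problem, Row sufficiency, $\mathbf Q$-matrices, Structural properties, Degree

## 1. Introduction

Two basic matrix classes in the theory of the linear complementarity problem (LCP) are $\mathbf{Q_0}$, for which every feasible problem has a solution, and $\mathbf Q$, for which every problem has one. The class $\mathbf{RSU}$ of row sufficient matrices [8] lies in $\mathbf{Q_0}$. Adler, Cottle and Verma [1] proved that $\mathbf{RSU}$ consists exactly of the matrices that are semimonotone and in $\mathbf{Q_0}$ after every sign change $M\mapsto SMS$. Membership in $\mathbf Q$, however, does depend on $S$. It holds for all $S$ when $M$ is positive definite, and for none when $M$ is skew-symmetric. So we ask: for how many $S$ does a row sufficient matrix become a $\mathbf Q$-matrix?

We show that the answer is an alternating sum over the nullities of the principal submatrices. Of the $2\times2$ patterns whose exclusion characterizes $\mathbf{RSU}$ within $\mathbf{P_0}$ [6], only the nilpotent one obstructs this formula. Excluding that pattern alone gives a class $\mathbf{NF}$ which contains all row sufficient and all column sufficient matrices and has the four structural properties studied in [1]. We prove the formula on this class and determine when the count vanishes there.

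The closest earlier result is the formula of Winder [15] and Zaslavsky [16] for the number of regions of a hyperplane arrangement, extended to oriented matroids by Las Vergnas [12]. For central arrangements it is equivalent to the symmetric positive semidefinite case of ours. The alternating sum itself is a value of the interlace polynomial [3], which Brijder and Hoogeboom [5] defined for arbitrary square matrices. For delta-matroids this value is known to be nonnegative [11,13]. We know of no earlier connection between it and the class $\mathbf Q$.

## 2. Notation and terminology

Our general reference is [7]. For $M\in\mathcal R^{n\times n}$ and $q\in\mathcal R^n$, the LCP $(q,M)$ is the system
$$w=q+Mz,\qquad w,z\ge0,\qquad z^{\mathrm T}w=0.$$
Index sets are subsets of $\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference.

### 2.1. Principal transformations

Let $\nu_M(\alpha)$ be the nullity of the principal submatrix $M_{\alpha\alpha}$. The empty submatrix has determinant 1 and nullity 0. We call $\gamma$ a *pivot set* if $\nu_M(\gamma)=0$, and write $\mathcal F(M)$ for the family of pivot sets. An index lying in no pivot set is a *loop*. For $n\ge2$, deleting row and column $j$ gives the matrix $M\backslash j$.

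For $\gamma\in\mathcal F(M)$, the *principal pivotal transform* $\overline M=\wp_\gamma(M)$ is the matrix of the system obtained from $w=Mz$ by interchanging the roles of $z_i$ and $w_i$ for all $i\in\gamma$. It satisfies
$$\det\overline M_{\alpha\alpha}=\frac{\det M_{\alpha\triangle\gamma,\,\alpha\triangle\gamma}}{\det M_{\gamma\gamma}},\qquad \nu_{\overline M}(\alpha)=\nu_M(\alpha\triangle\gamma).\tag{1}$$
See [7, Theorem 4.1.2] and [5, Theorem 5], respectively.

Throughout, $S$ denotes a diagonal matrix with diagonal entries $s_i=\pm1$, and $S_j$ is the one whose only negative entry is in position $j$. We have $\wp_\gamma(SMS)=S\wp_\gamma(M)S$. Also, $\wp_\gamma(M)^{\mathrm T}$ is a sign change of $\wp_\gamma(M^{\mathrm T})$ [1, (14)].

### 2.2. Classes of matrices

We use the following classes, the last of which is introduced here.

- $M\in\mathbf{P_0}$ iff no principal minor of $M$ is negative.
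- $M\in\mathbf{Q}$ iff $(q,M)$ has a solution for every $q$.
- $M\in\mathbf{Q_0}$ iff $(q,M)$ has a solution whenever $q+Mz\ge0$ for some $z\ge0$.
- $M\in\mathbf{R_0}$ iff $z=0$ is the only solution of $(0,M)$.
- $M\in\mathbf{RSU}$ iff $y_i(M^{\mathrm T}y)_i\le0$ for all $i$ forces $y_i(M^{\mathrm T}y)_i=0$ for all $i$.
- $M\in\mathbf{CSU}$ iff $M^{\mathrm T}\in\mathbf{RSU}$.
- $M\in\mathbf{NF}$ (is *nilpotent-free*) iff $M\in\mathbf{P_0}$ and, in every principal pivotal transform $\overline M$ of $M$, the equations $\bar m_{ii}=\bar m_{jj}=\bar m_{ij}=0$ imply $\bar m_{ji}=0$.

A matrix is *nondegenerate* if none of its principal minors vanishes. Such matrices belong to $\mathbf{R_0}$. A matrix $M$ is *semipositive* if $Mx>0$ for some $x>0$. By Ville's theorem, this fails exactly when $M^{\mathrm T}y\le0$ for some nonzero $y\ge0$.

We need four known facts.

**(F1)** If $M\in\mathbf{P_0}$, no vector $x$ satisfies $x_i(Mx)_i<0$ for all $i$ [7, Theorem 3.4.2].

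**(F2)** $\mathbf{P_0}\cap\mathbf Q=\mathbf{P_0}\cap\mathbf{R_0}$ [2].

**(F3)** $\mathbf{RSU}\subset\mathbf{P_0}\cap\mathbf{Q_0}$ [8]. Hence a row sufficient matrix is in $\mathbf Q$ if and only if it is semipositive.

**(F4)** $M\in\mathbf{RSU}$ if and only if, in every principal pivotal transform of $M$, the principal submatrices of order at most 2 are in $\mathbf{P_0}$ and none is a principal rearrangement of
$$\begin{bmatrix}a&0\\ b&0\end{bmatrix},\qquad a\ge0,\ b\ne0.\tag{2}$$
This is due to Cottle and Guu [6]; see also [1, Theorems 4.1 and 4.2].

### 2.3. Structural properties and counting functions

As in [1], a class is *complete*, *full*, *sign-change invariant* or *reflective* if it is closed under taking principal submatrices, principal pivotal transforms, sign changes or transposes, respectively. The class $\mathbf{P_0}$ has all four properties, and $\mathbf{RSU}$ has the first three. We write $M\in\mathbf{Y^{cf}}$ if every principal submatrix of every principal pivotal transform of $M$ is in $\mathbf Y$. Thus $\mathbf{Y^{cf}}$ is the largest complete and full subclass of $\mathbf Y$.

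Define
$$N(M)=\#\{S: SMS\in\mathbf Q\},\qquad N_+(M)=\#\{S: SMS\text{ is semipositive}\},$$
$$\chi(M)=\sum_{\alpha}(-1)^{\nu_M(\alpha)}.$$
Here $S$ and $-S$ are counted separately. Let $\mathbf X$ be the class of matrices with $N(M)=\chi(M)$, and $\mathbf{X_+}$ the class of those with $N_+(M)=\chi(M)$.

By (1), $\chi$ is invariant under principal pivoting. Splitting the sum according to whether $j\in\alpha$ gives, as in [5, Theorem 14],
$$\chi(M)=\chi(M\backslash j)+\chi(\wp_\gamma(M)\backslash j)\qquad(n\ge2,\ j\in\gamma\in\mathcal F(M)).\tag{3}$$

## 3. Preliminary results on the class NF and on degree

**Proposition 3.1.** *The class $\mathbf{NF}$ has all four structural properties and contains $\mathbf{RSU}\cup\mathbf{CSU}$.*

**Proof.** A pivotal transform of a pivotal transform of $M$ is a pivotal transform of $M$. A pivotal transform of a principal submatrix is a principal submatrix of a pivotal transform. These observations give fullness and completeness. The other two properties follow from the last paragraph of Section 2.1.

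The definition of $\mathbf{NF}$ excludes just the case $a=0$ of (2), so $\mathbf{RSU}\subseteq\mathbf{NF}$ by (F3) and (F4). Reflectiveness then gives $\mathbf{CSU}\subseteq\mathbf{NF}$. □

**Remark 3.2.** The inclusion is proper, even among irreducible matrices. By (F4), the $\mathbf{P_0}$-matrix
$$\begin{bmatrix}0&1&1\\-1&0&0\\0&-1&1\end{bmatrix}$$
is neither row nor column sufficient. Its singular principal submatrices have index sets $\{1\},\{1,3\},\{2\},\{2,3\}$. No three of these have the form $\gamma\triangle\{i\}$, $\gamma\triangle\{j\}$, $\gamma\triangle\{i,j\}$, so the matrix is in $\mathbf{NF}$ by (1).

The next lemma shows that, in $\mathbf{NF}$, nullity is the distance to the nearest pivot set.

**Lemma 3.3.** *Let $M\in\mathbf{NF}$. For every $\alpha$ and every $\gamma\in\mathcal F(M)$ there is a $\gamma'\in\mathcal F(M)$ with $\alpha\triangle\gamma'\subseteq\alpha\triangle\gamma$ and $|\alpha\triangle\gamma'|=\nu_M(\alpha)$.*

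**Proof.** Choose a pivot set $\gamma'$ for which $\mu=\alpha\triangle\gamma'$ is minimal subject to $\mu\subseteq\alpha\triangle\gamma$. Put $\overline M=\wp_{\gamma'}(M)$. By minimality, $\gamma'\triangle\kappa$ is not a pivot set for any nonempty $\kappa\subseteq\mu$. Hence, by (1), all principal minors of $\overline M_{\mu\mu}$ of orders 1 and 2 vanish. Since $M\in\mathbf{NF}$, this forces $\overline M_{\mu\mu}=0$. Using (1) again, $\nu_M(\alpha)=\nu_{\overline M}(\mu)=|\mu|$. □

It follows that the pivot sets form a delta-matroid in the sense of Bouchet [4].

**Corollary 3.4 (exchange).** *Let $M\in\mathbf{NF}$, let $\gamma,\gamma'\in\mathcal F(M)$, and let $k\in\gamma\triangle\gamma'$. Then $\gamma\triangle\{k,l\}\in\mathcal F(M)$ for some $l\in\gamma\triangle\gamma'$, possibly $l=k$.*

**Proof.** Put $\alpha=\gamma\triangle\{k\}$. Lemma 3.3, applied to $\alpha$ and $\gamma$, gives $\nu_M(\alpha)\le1$. Now apply it to $\alpha$ and $\gamma'$. □

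Next we perturb $M$ so that the parities of the nullities appear as signs of minors. For $E=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$ with $I-EM$ nonsingular, let
$$M^E=(M-E)(I-EM)^{-1}.$$
The graph of $M^E$ is the image of the graph $\{(z,w):w=Mz\}$ under the map
$$(z,w)\mapsto(z-Ew,\ w-Ez).\tag{4}$$
This map commutes with interchanging $z_i$ and $w_i$, and with negating both. Therefore, for $E$ near 0,
$$\wp_\gamma(M^E)=\wp_\gamma(M)^E\quad(\gamma\in\mathcal F(M)),\qquad SM^ES=(SMS)^E.\tag{5}$$
If $\varepsilon_j=0$, then (4) leaves $z_j$ unchanged, and so
$$M^E\backslash j=(M\backslash j)^{E\backslash j}.\tag{6}$$

**Lemma 3.5.** *We have $\det(M^E)_{\alpha\alpha}=p_\alpha/p_\emptyset$, where*
$$p_\alpha=\sum_{\gamma\in\mathcal F(M)}\det M_{\gamma\gamma}\prod_{i\in\alpha\triangle\gamma}(-\varepsilon_i)\tag{7}$$
*and $p_\emptyset=\det(I-EM)$. If $M\in\mathbf{NF}$, there is an $\eta\in(0,1)$ such that $\operatorname{sgn}\det(M^E)_{\alpha\alpha}=(-1)^{\nu_M(\alpha)}$ for all $\alpha$ whenever all $\varepsilon_i\in(0,\eta)$.*

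**Proof.** Let $C_\alpha$ take its rows in $\alpha$ from $M-E$ and its other rows from $I-EM$. Expand $\det C_\alpha$ by linearity in each row, letting $\gamma$ be the set of rows taken from $M$. The result is $p_\alpha$. The matrix $C_\alpha(I-EM)^{-1}$ has the rows of $M^E$ in $\alpha$ and the rows of $I$ elsewhere. This proves the first statement.

Now let $M\in\mathbf{NF}$. The terms of (7) of degree $\nu_M(\alpha)$ all have sign $(-1)^{\nu_M(\alpha)}$. By Lemma 3.3 such terms exist, and every other monomial in (7) is a proper multiple of one of them. They therefore dominate when $\max_i\varepsilon_i$ is small, whatever the ratios of the $\varepsilon_i$. In particular $p_\emptyset>0$, and the claim follows. □

We recall the *degree* of an $\mathbf{R_0}$-matrix; see [10] and [7, Section 6.1]. It is a locally constant integer on the open set $\mathbf{R_0}$. For nondegenerate $A$ it is computed as follows. Each $\alpha$ determines a basic solution of $w=q+Az$, with basic variables $z_i$ for $i\in\alpha$ and $w_i$ for $i\notin\alpha$. Choose any $q$ for which no basic variable of any of these solutions vanishes. Then $\deg A$ is the sum of $\operatorname{sgn}\det A_{\alpha\alpha}$ over those $\alpha$ whose basic variables are all positive.

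Taking $q<0$ shows that $\deg A=0$ if $A$ is not semipositive. If $M\in\mathbf{P_0}\cap\mathbf{R_0}$, the path $(1-t)M+tI$, $0\le t\le1$, stays in $\mathbf{R_0}$, so $\deg M=1$.

The following lemma rests on the observation that each basis is feasible for exactly one sign change. That observation is familiar from the average-case analysis of pivoting methods [14].

**Lemma 3.6.** *Let $A$ be nondegenerate of order $n$. Then*
$$\sum_S\deg SAS=\sum_\alpha\operatorname{sgn}\det A_{\alpha\alpha}.\tag{8}$$
*If $n\ge2$, $j\in\gamma$ and $\det A_{\gamma\gamma}>0$, then*
$$\deg A+\deg S_jAS_j=\deg(A\backslash j)+\deg(\wp_\gamma(A)\backslash j).\tag{9}$$

**Proof.** Choose $q$ as above, and compute $\deg SAS$ with the vector $Sq$. The set $\alpha$ contributes exactly when its $i$th basic variable in $w=q+Az$ has sign $s_i$ for every $i$. This happens for exactly one $S$, which proves (8).

Likewise, the left side of (9) is the sum of $\operatorname{sgn}\det A_{\alpha\alpha}$ over those $\alpha$ whose basic variables of index other than $j$ are positive. The terms with $j\notin\alpha$ add up to $\deg(A\backslash j)$. Pivoting on $\gamma$ preserves the basic solutions and relabels $\alpha$ as $\alpha\triangle\gamma$. By (1), it also preserves the signs of the corresponding minors. Hence the terms with $j\in\alpha$ add up to $\deg(\wp_\gamma(A)\backslash j)$. □

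## 4. Counting sign changes

For $M\in\mathbf{NF}$, Lemma 3.5 shows that $M^E$ is nondegenerate on the connected set where all $\varepsilon_i\in(0,\eta)$. Its degree is therefore constant there. We denote this constant by $\delta(M)$.

### 4.1. The counting formula: $\mathbf{NF}=(\mathbf{P_0}\cap\mathbf X)^{\mathbf{cf}}$

The main step is to show that $\delta$ detects membership in $\mathbf Q$.

**Lemma 4.1.** *Let $M\in\mathbf{NF}$. Then $\delta(M)=1$ if $M\in\mathbf Q$, and $\delta(M)=0$ otherwise. If $M$ has a loop, then $M\notin\mathbf Q$.*

**Proof.** *Case i: $M\in\mathbf Q$.* By (F2), $M\in\mathbf{R_0}$. Since $M^E\to M$ as $E\to0$, we get $\delta(M)=\deg M=1$.

*Case ii: $M$ is not semipositive.* If $u=z-Ew$ and $v=w-Ez$ are positive, then so are
$$z=(I-E^2)^{-1}(u+Ev),\qquad w=(I-E^2)^{-1}(v+Eu).$$
Thus $M^E$ is not semipositive either, and $\delta(M)=0$.

*Case iii: $M$ has a loop $j$.* For $j\notin\alpha$, formula (7) shows that $p_\alpha$ does not depend on $\varepsilon_j$ and that $p_{\alpha\cup\{j\}}=-\varepsilon_jp_\alpha$. We may therefore increase $\varepsilon_j$ to 1 while $M^E$ remains defined and nondegenerate. At $\varepsilon_j=1$, row $j$ of $M-E$ is the negative of row $j$ of $I-EM$. So row $j$ of $M^E$ equals row $j$ of $-I$. This matrix is not semipositive, and hence $\delta(M)=0$. In view of Case i, this also proves the last assertion.

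*Case iv: $M\notin\mathbf Q$ and $M$ has no loop.* Here $n\ge2$. We use induction, assuming the lemma for order $n-1$. By (F2), the problem $(0,M)$ has a solution $z\ne0$. Put $w=Mz$ and $\zeta=\{i:z_i=w_i=0\}$, and let $\tau$ be the complement of $\zeta$. Call $S$ *admissible* if $s_i=1$ for all $i\in\tau$.

We first show that $\delta(SMS)=\pm\delta(M)$ for all admissible $S$. Let $A=SMS$ with $S$ admissible, and let $j\in\zeta$. Then $w=Az$. Choose a pivot set $\gamma$ containing $j$. Apply (9) to $A^E$, use (5), and let $\varepsilon_j$ tend to 0 with the other $\varepsilon_i$ small and fixed. By (6), the two matrices on the right side tend to the nondegenerate matrices $(A\backslash j)^{E\backslash j}$ and $(\wp_\gamma(A)\backslash j)^{E\backslash j}$. Hence
$$\delta(A)+\delta(S_jAS_j)=\delta(A\backslash j)+\delta(\wp_\gamma(A)\backslash j).$$
Since $z_j=w_j=0$, omitting the $j$th coordinates of $(z,w)$ gives a nonzero solution of $(0,A\backslash j)$. Interchanging the variables indexed by $\gamma$ first gives one of $(0,\wp_\gamma(A)\backslash j)$. By (F2) and the induction hypothesis, the right side is 0. Thus $\delta(S_jAS_j)=-\delta(A)$, and the claim follows by changing one sign at a time.

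In view of Case ii, it now suffices to find an admissible $S$ for which $SMS$ is not semipositive. Suppose that $x>0$ and $M_{\tau\tau}x>0$. We have $M_{\tau\tau}z_\tau=w_\tau$, and for each $i\in\tau$ exactly one of $z_i,w_i$ is positive. For large $\lambda$, therefore,
$$(x-\lambda z_\tau)_i\,\bigl(M_{\tau\tau}(x-\lambda z_\tau)\bigr)_i<0\qquad\text{for all }i\in\tau,$$
contrary to (F1). So $M_{\tau\tau}$ is not semipositive, and there is a nonzero $y\ge0$ with $y_\zeta=0$ and $(M^{\mathrm T}y)_\tau\le0$. Choose an admissible $S$ with $s_j(M^{\mathrm T}y)_j\le0$ for all $j\in\zeta$. Then $(SMS)^{\mathrm T}y=SM^{\mathrm T}y\le0$, so $SMS$ is not semipositive. □

**Theorem 4.2.** *If $M\in\mathbf{NF}$, and in particular if $M$ is row or column sufficient, then*
$$\#\{S:SMS\in\mathbf Q\}=\sum_\alpha(-1)^{\nu_M(\alpha)}.\tag{10}$$
*Moreover, $\mathbf{NF}=(\mathbf{P_0}\cap\mathbf X)^{\mathbf{cf}}$.*

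**Proof.** Take all $\varepsilon_i$ small and positive. Using Lemma 4.1, (5), (8) and Lemma 3.5 in turn, we obtain
$$N(M)=\sum_S\delta(SMS)=\sum_S\deg SM^ES=\sum_\alpha\operatorname{sgn}\det(M^E)_{\alpha\alpha}=\chi(M).$$
Since $\mathbf{NF}$ is complete and full, $\mathbf{NF}\subseteq(\mathbf{P_0}\cap\mathbf X)^{\mathbf{cf}}$. Conversely, the matrix (2) with $a=0$ has $\chi=-2$, so it is not in $\mathbf X$. This gives the reverse inclusion. □

### 4.2. A theorem of the alternative: $SMS\in\mathbf Q$ or $SM\in\mathbf{P_0}$

By Theorem 4.2, on $\mathbf{NF}$ the function $N$ is invariant under principal pivoting and satisfies the recursion (3). We use this to decide when it vanishes. The result is in the spirit of Crapo's theorem [9] that the beta invariant of a matroid detects connectivity.

**Theorem 4.3.** *For $M\in\mathbf{NF}$, exactly one of the following holds:*

(a) *$SMS\in\mathbf Q$ for some $S$;*

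(b) *$SM\in\mathbf{P_0}$ for some $S\neq I$.*

**Proof.** Call a nonempty set $\rho$ *even* for a family if every member of the family meets $\rho$ in an even number of elements. If $\rho=\{i:s_i=-1\}$, then
$$\det(SM)_{\gamma\gamma}=(-1)^{|\gamma\cap\rho|}\det M_{\gamma\gamma}.$$
So (b) says that $\mathcal F=\mathcal F(M)$ has an even set. By (1), pivoting does not change the even sets. We show by induction on $n$ that an even set exists if and only if $N(M)=0$. For $n=1$, both statements mean that $M=0$. Let $n\ge2$.

Suppose $\rho$ is even, and take $j\in\rho$. If $j$ is a loop, it is a loop of every $SMS$, and $N(M)=0$ by Lemma 4.1. Otherwise some pivot set $\gamma$ contains $j$, and hence a second element of $\rho$. Then $\rho\setminus\{j\}$ is even for the pivot sets of both $M\backslash j$ and $\wp_\gamma(M)\backslash j$. By (3) and induction, $N(M)=0$.

Conversely, suppose $N(M)=0$. If no two pivot sets differ in exactly one element, then exchange toward $\emptyset$ shrinks each pivot set to $\emptyset$ two elements at a time. In that case $\{1,\dots,n\}$ is even.

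Otherwise we may assume, after a pivot, that $\{j\}\in\mathcal F$ for some $j$. Let $\mathcal F_0$ consist of the pivot sets avoiding $j$, and $\mathcal F_1$ of those containing $j$. Both terms on the right side of (3), with $\gamma=\{j\}$, are nonnegative and so must vanish. By induction there are sets $\rho_0$ and $\rho_1$, avoiding $j$, which are even for $\mathcal F_0$ and $\mathcal F_1$, respectively.

*Case i: $\rho=\rho_0\cap\rho_1$ is nonempty.* Since $\rho_0$ is even for $\mathcal F_0$, the diagonal of $M_{\rho_0\rho_0}$ is zero. Let $k\in\rho$ and $l\in\rho_0\setminus\rho$. If $\{k,l\}$ were a pivot set, exchange from $\{j\}$ toward $\{k,l\}$ at $k$ would make one of $\{k\}$, $\{j,k\}$, $\{j,k,l\}$ a pivot set. This is impossible, as the first meets $\rho_0$ oddly and the other two meet $\rho_1$ oddly. Thus $m_{kl}m_{lk}=0$, and $M\in\mathbf{NF}$ gives $m_{kl}=m_{lk}=0$. So $M_{\rho_0\rho_0}$ is block diagonal, with $M_{\rho\rho}$ as one block.

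Now let $\gamma\in\mathcal F_0$. Exchange toward $\emptyset$ removes any given element of $\gamma\setminus\rho_0$ along with at most one other element. By parity, that element is also outside $\rho_0$. Repeating this shows that $\gamma\cap\rho_0\in\mathcal F_0$. By the block structure $\gamma\cap\rho\in\mathcal F_0$, so this subset of $\rho_0$ has even size. Hence $\rho$ is even for $\mathcal F_0$. The same argument applied to $\wp_{\{j\}}(M)$ shows that $\rho$ is even for $\mathcal F_1$, and therefore for $\mathcal F$.

*Case ii: $\rho_0\cap\rho_1=\emptyset$.* Suppose neither set is even for $\mathcal F$. Choose $\gamma_0\in\mathcal F_0$ meeting $\rho_1$ oddly and $\gamma_1\in\mathcal F_1$ meeting $\rho_0$ oddly, with $|\gamma_0\triangle\gamma_1|$ as small as possible. By parity, there is a $k\in(\gamma_0\triangle\gamma_1)\cap\rho_0$. Exchange gives a pivot set $\gamma=\gamma_0\triangle\{k,l\}$ with $l\in\gamma_0\triangle\gamma_1$.

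If $l=j$, then $\gamma\in\mathcal F_1$ meets $\rho_1$ oddly, which is impossible. So $\gamma\in\mathcal F_0$, and parity forces $l\in\rho_0\setminus\{k\}$. Then $\gamma$ still meets $\rho_1$ oddly and is closer to $\gamma_1$ than $\gamma_0$ is, a contradiction. □

For row sufficient matrices, the alternative is easy to decide.

**Corollary 4.4.** *Let $M\in\mathbf{RSU}$. Then $N(M)=0$ if and only if $\det(I+B)=\det(I-B)$ for some irreducible diagonal block $B$ in the Frobenius normal form of $M$.*

**Proof.** For $B\in\mathbf{P_0}$, the equation says that all principal minors of $B$ of odd order vanish. The principal minors of $M$ factor over the diagonal blocks, so the index set of such a block is even for $\mathcal F(M)$.

Conversely, let $\rho$ be even, $k\in\rho$ and $l\notin\rho$. Then $m_{kk}=0$ and $m_{kl}m_{lk}=0$, so $m_{kl}=0$ by (F4). Thus $\rho$ is a union of index sets of irreducible blocks, and none of these contains a pivot set of odd size. □

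**Corollary 4.5.** *If $M,M'\in\mathbf{NF}$ have the same order and $\mathcal F(M)\subseteq\mathcal F(M')$, then $N(M)\le N(M')$. In particular, on $\mathbf{NF}$ the count depends only on which principal minors vanish, and $N(M^{\mathrm T})=N(M)$.*

**Proof.** The case $n=1$ is clear. If the index $n$ is a loop of $M$, then $N(M)=0$. Otherwise apply (3) to both matrices, with $j=n$ and the same $\gamma\in\mathcal F(M)$, and use (1) and induction. □

### 4.3. A characterization of row sufficiency: $\mathbf{RSU}=(\mathbf{X_+})^{\mathbf{cf}}$

When semipositive sign changes are counted, the same sum singles out $\mathbf{RSU}$ among all square matrices.

**Theorem 4.6.** $\mathbf{RSU}=(\mathbf{X_+})^{\mathbf{cf}}$.

**Proof.** On $\mathbf{RSU}$ we have $N_+=N=\chi$, by (F3) and Theorem 4.2. Since $\mathbf{RSU}$ is complete and full, it lies in $(\mathbf{X_+})^{\mathbf{cf}}$.

Conversely, let $M\in(\mathbf{X_+})^{\mathbf{cf}}$. A negative $1\times1$ matrix has $(N_+,\chi)=(0,2)$, so every principal pivotal transform of $M$ has a nonnegative diagonal. Let $A$ be a principal submatrix of order 2 of such a transform.

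Suppose $\det A<0$. Both $A$ and $A^{-1}$ have nonnegative diagonals, so the diagonal of $A$ is zero and $a_{12}a_{21}>0$. Then $(N_+,\chi)=(2,0)$, which is excluded. Hence $A\in\mathbf{P_0}$. Finally, the matrix (2) has $(N_+,\chi)=(2,0)$ if $a>0$, and $(N_+,\chi)=(0,-2)$ if $a=0$. So it cannot occur, and $M\in\mathbf{RSU}$ by (F4). □

### 4.4. Examples

**Example 4.7 (hyperplane arrangements).** Let $M=G^{\mathrm T}G$, where $G$ has no zero column. By the theorems of Ville and Gordan, $SMS$ is semipositive exactly when $SG^{\mathrm T}x>0$ for some $x$. Thus $N(M)$ is the number of regions cut out by the hyperplanes orthogonal to the columns of $G$. Since $\nu_M(\alpha)=|\alpha|-\operatorname{rank}G_{\cdot\alpha}$, equation (10) becomes the formula of [15,16].

**Example 4.8 (convex quadratic programs).** Let $G\in\mathcal R^{r\times d}$ and $A\in\mathcal R^{m\times d}$, with $r+m\le d$. Suppose that the matrix obtained by stacking $G$ on $A$ has no vanishing minor. Consider the positive semidefinite matrix
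$$M=\begin{bmatrix}G^{\mathrm T}G&-A^{\mathrm T}\\A&0\end{bmatrix}$$
of order $n=d+m$. Let $\alpha$ consist of a set $\kappa$ of variables and a set $\mu$ of constraints. The kernel of $M_{\alpha\alpha}$ is given by $G_{\cdot\kappa}x=0$, $A_{\mu\kappa}x=0$ and $A_{\mu\kappa}^{\mathrm T}y=0$. Its dimension is the distance from $k=|\kappa|+m-|\mu|$ to the interval $[m,m+r]$.

There are $\binom nk=\binom{n-1}{k}+\binom{n-1}{k-1}$ sets $\alpha$ with a given $k$. After cancellation, (10) yields
$$N(M)=2\sum_{k=m}^{m+r-1}\binom{n-1}{k}.$$

**Example 4.9 (failure in $\mathbf{P_0}$).** The matrix
$$M=\begin{bmatrix}1&-1&-1\\1&0&0\\0&-1&0\end{bmatrix}$$
lies in $\mathbf{P_0}\setminus\mathbf{NF}$. If $SMS\in\mathbf Q$, its last two rows must contain positive entries, so $s_1=s_2=-s_3$. But then $z=(0,0,1)$ solves $(0,SMS)$, contrary to (F2). Hence $N(M)=0$. The nonempty pivot sets are $\{1\},\{1,2\},\{1,2,3\}$, so there is no even set. Thus neither alternative of Theorem 4.3 holds.

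On the other hand, for $S=\operatorname{diag}(1,-1,-1)$ the problem $(0,SM^{\mathrm T}S)$ has $w=(z_1-z_2,\ z_1-z_3,\ z_1)$, and its only solution is $z=0$. So $N(M^{\mathrm T})>0$, and Corollary 4.5 does not extend to $\mathbf{P_0}$ either.

## 5. Conclusions

The sign changes of a row sufficient matrix all belong to $\mathbf{Q_0}$, and formula (10) says how many belong to $\mathbf Q$. In the notation of [1], the alternating sum in that formula gives two characterizations:
$$\mathbf{NF}=(\mathbf{P_0}\cap\mathbf X)^{\mathbf{cf}},\qquad\mathbf{RSU}=(\mathbf{X_+})^{\mathbf{cf}}.$$
On $\mathbf{NF}$ the count is invariant under transposition, although neither $\mathbf{RSU}$ nor $\mathbf Q$ is reflective. It vanishes there exactly when negating some nonempty set of rows keeps the matrix in $\mathbf{P_0}$. We give no formula for general $\mathbf{P_0}$-matrices. Example 4.9 shows that any such formula must use more than the determinants and nullities of the principal submatrices, since $M$ and $M^{\mathrm T}$ share these.
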